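\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fire}{\mathsf{Fire}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exact Refinement Type Checking for Hybrid Synchronous Programs with Lipschitz Semialgebraic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Refinement Type Checking for Hybrid Synchronous Programs}
\institute{}
\maketitle

\begin{abstract}
A hybrid synchronous program integrates a differential equation until a guard crosses zero, and then resets its state. Dane, Chen, Pouzet and Jeannin gave a sound refinement typing rule for such programs. We give a rule that is also complete. If the vector field is semialgebraic and locally Lipschitz and the guards are semialgebraic and continuous, our rule accepts an invariant exactly when it is inductive and implies the specification. Invariants may mention one history bit per guard. When the resets, the invariant and the specification are semialgebraic too, and all coefficients are rational, type checking is decidable. It is in PSPACE when the continuous expressions are built from sums, products and maxima, and coNP-complete in the piecewise affine case. If the vector field is only H\"older continuous, with any fixed exponent below one, inductiveness is not recursively enumerable, even when forward solutions are unique.
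\end{abstract}

\section{Introduction}
The software in a cyber-physical system acts in discrete steps on a plant that moves continuously, and a safety argument has to cover both. Hybrid synchronous languages such as Z\'elus~\cite{zelus} describe the two in one executable program. The plant is a system of ordinary differential equations (ODEs), and the controller runs whenever a guard expression crosses zero from below.

Refinement types make it possible to verify such a program at the source level. Building on work for discrete streams~\cite{chen}, Dane, Chen, Pouzet and Jeannin~\cite{dane} defined zero-crossings precisely and proposed a typing rule for ODEs with resets. Their main result is continuous type preservation~\cite[Lemma~3]{dane}: if a well-typed program takes a step, then the continuous segment and the reset value are safe, and the residual program is well-typed. The rule is a sufficient condition. It uses a guard only if the value or the first derivative of that guard shows it to be active at the start of a segment, so it rejects some simple safe programs.

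For polynomial ODEs, complete and decidable invariance rules are known~\cite{lzz,pt,gs,pp}. Two things keep them from settling the matter. First, a zero-crossing is a property of the past of a trajectory as well as of its current point. Second, those rules rest on higher Lie derivatives, which need not exist in a model with a saturation, a dead zone or a Euclidean norm.

This paper treats programs whose vector field is semialgebraic and locally Lipschitz and whose guards are semialgebraic and continuous. Its contributions are as follows.
\begin{enumerate}
\item A typing rule that accepts an invariant if and only if it is inductive and implies the specification. The rule satisfies preservation, satisfies progress unless a solution ceases to exist, and subsumes the rule of~\cite{dane} (Theorem~\ref{thm:main}, Proposition~\ref{prop:old}).
\item A decision procedure for the rule when all data, including the invariant, are semialgebraic with rational coefficients. Type checking is in PSPACE for piecewise polynomial inputs and coNP-complete for piecewise affine inputs, as defined in Section~\ref{sec:syntax} (Theorem~\ref{thm:check}).
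\item A proof that no effective rule can accept exactly the inductive invariants once ``Lipschitz'' is weakened to ``H\"older with exponent $\alpha$'', for any $\alpha<1$ (Theorem~\ref{thm:holder}).
\end{enumerate}
The longer proofs are in the appendices.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. ``For small $t$'' means for all $t$ in some interval $(0,\varepsilon)$, and $O(\cdot)$ refers to $t\to0^+$.

\subsection{Semialgebraic Sets}
A set is \emph{semialgebraic} if a Boolean combination of polynomial inequalities defines it, and a map is semialgebraic if its graph is. We use these standard facts~\cite{bcr,vdd}.
\begin{description}
\item[(S1)] Every set defined by a first-order formula of real arithmetic is semialgebraic. For rational coefficients, quantifiers can be eliminated effectively and sentences are decidable. A semialgebraic family of nonempty sets has a semialgebraic choice function.
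\item[(S2)] A semialgebraic function $h(t)$ is a convergent Puiseux series for small $t$. So $h=O(t^k)$ implies $h'=O(t^{k-1})$. If $h\ge0$, then either $h=O(t^k)$ or $h/t^k\to\infty$. If $h>0$, then $h\ge t^a$ for some integer $a$ and small $t$. If $h$ is bounded and $F(t,h(t))=0$ for a nonzero polynomial $F(t,z)$ of degree at most $D$ in $z$, then $h$ is a convergent power series in $t^{1/D!}$.
\item[(S3)] A nonempty semialgebraic set $C$ of dimension $d$ satisfies $\dim(\overline C\setminus C)<d$. The points near which $C$ is a $d$-dimensional $C^1$ submanifold form a first-order definable, relatively open set $M\subseteq C$, and $\dim(C\setminus M)<d$.
\end{description}

\subsection{Local Progress}
Let $\Omega\subseteq\R^m$ be open and let $f:\Omega\to\R^m$ be locally Lipschitz. We write $\gamma_x$ for the maximal solution of $\dot x=f(x)$ with $\gamma_x(0)=x$, and $T_x\in(0,\infty]$ for the right end of its domain. For any $S\subseteq\Omega$, the \emph{progress sets}~\cite{lzz,pt} are
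\[
S^{+}=\{x\in\Omega\mid\gamma_x(t)\in S\text{ for small }t\},\quad
S^{-}=\{x\in\Omega\mid\gamma_x(-t)\in S\text{ for small }t\}.
\]

\section{Zero-Crossings and Armed Guards}
Let $g:[0,T)\to\R$ be continuous. We adopt the definition of~\cite{dane}.

\begin{definition}
A time $z$ is a \emph{zero-crossing} of $g$ if there is $a\in(0,z]$ such that $g=0$ on $[a,z]$, $g$ takes negative values arbitrarily close to $a$ on the left, and $g$ takes positive values arbitrarily close to $z$ on the right.
\end{definition}

The interval $[a,z]$ can be long, so the condition is not local. One bit of history makes it local.

\begin{definition}\label{def:armed}
The function $g$ is \emph{armed} at $t$ if there is $r\in[0,t]$ with $g(r)<0$ and $g\le0$ on $[r,t]$. It \emph{fires} at $t$ if it is armed at $t$ and takes positive values arbitrarily close to $t$ on the right.
\end{definition}

\begin{lemma}\label{lem:fire}
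A finite family of continuous functions has a zero-crossing if and only if one of them fires. A time is the first zero-crossing of the family if and only if it is the first firing time, and then the same functions cross and fire at that time.
\end{lemma}
\begin{proof}
Let $g$ fire at $t$, with $r$ as in Definition~\ref{def:armed}. Then $g(t)=0$. Let $a$ be least with $g=0$ on $[a,t]$, so that $a>r$. Nonzero values accumulate at $a$ from the left, and those in $[r,a)$ are negative. Hence every firing time is a zero-crossing.

Next, as in~\cite[Lemma~1]{dane}, suppose that $g(r)<0$ and that $g$ is positive at some later time. Then $g$ fires at $\inf\{t>r\mid g(t)>0\}$. Hence a function with a zero-crossing at $z$ fires at or before $z$. These two facts give all the claims.\qed
\end{proof}

\section{Syntax}\label{sec:syntax}
We consider the hybrid expressions of~\cite{dane}:
\[
e\;=\;\mathsf{let\ rec\ der}\ x=f(x)\ \mathsf{init}\ x_0\ \mathsf{reset}\ \big(\mathsf{up}(u_j(x))\to de_j\big)_{j\in[n]}\ \mathsf{in}\ ce .
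\]
The vector $x$ ranges over an open set $\Omega\subseteq\R^m$. Global constants can be treated as coordinates with derivative zero.

Each reset $de_j$ is a discrete stream. As is usual for synchronous languages~\cite{cp}, we represent it by its step function, a partial map $R_j:\Omega\times W\rightharpoonup\Omega\times W$. Here $W$ is the set of values of the joint memory of the resets, and $w_0\in W$ is the initial memory. One can always take $W$ to be the set of tuples of residual reset expressions. For compiled code, $W=\R^{m'}$ holds the registers and initialization flags of the $\mathsf{fby}$ operators.

\begin{definition}
The expression $e$ is a \emph{Lipschitz program} if $\Omega$ is semialgebraic, $f$ is semialgebraic and locally Lipschitz, and every $u_j:\Omega\to\R$ is semialgebraic and continuous.
\end{definition}
This allows $+$, $-$, $\times$, division by expressions that do not vanish on $\Omega$, $\min$, $\max$ and Euclidean norms. It places no condition on the resets.

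\subsection{Specifications and Annotations}
A specification has the form $\Box\phi$. We substitute the body $ce$ into its refinement, so that $\phi$ is a predicate on $x$.

A \emph{state} is a triple $s=(x,A,w)$ with $x\in\Omega$, $w\in W$ and
\[
\{j\mid u_j(x)<0\}\subseteq A\subseteq\{j\mid u_j(x)\le0\}.
\]
The set $A$ lists the armed guards. It is a history variable~\cite{al}, used only in proofs. A segment that begins at $(x,w)$ begins in the \emph{fresh} state
\[
\iota(x,w)=(x,\{j\mid u_j(x)<0\},w).
\]
An \emph{annotation} is a set $I$ of states, and $I_{A,w}=\{x\mid(x,A,w)\in I\}$. A formula used as an annotation denotes the set of states that satisfy it.

For type checking we distinguish three classes of inputs $(e,I,\phi)$.
\begin{itemize}
\item An input is \emph{effective} if $W=\R^{m'}$ and all of $\Omega,f,u_j,R_j,x_0,w_0,I,\phi$ are given by formulas of real arithmetic with rational coefficients. The formula for $I$ may also use atoms $j\in A$.
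\item An effective input is \emph{piecewise polynomial} if $\Omega=\R^m$, the initial values are rational, and the rest is given by circuits (expressions with sharing) over rational constants, $+$, $\times$ and $\max$. Resets may also use gates ``if $a>0$ then $b$ else $c$''. The predicates $I$ and $\phi$ are Boolean combinations of atoms $h>0$, where $h$ is a circuit without such gates, and (for $I$) of atoms $j\in A$.
\item Such an input is \emph{piecewise affine} if every product has a rational constant as one factor. ReLU networks are of this kind.
\end{itemize}

\section{Motivating Examples}\label{sec:examples}
\subsection{A Guard That Starts at Rest}
\begin{verbatim}
let rec der (x, c) = (c*c - c, 1) init (0, 0)
  reset up(x) -> (0, 0) in x
\end{verbatim}
The property is $\Box(x\le0)$. It holds because $x(t)=t^3/3-t^2/2$ is negative until the reset at $t=3/2$. Both the guard and its derivative vanish initially, so the guard is not active in the sense of~\cite{dane}. No invariant of the ODE alone can prove the property, since the uninterrupted solution becomes positive.

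\subsection{A Sensor with a Dead Zone}
\begin{verbatim}
let rec der x = 1 init -2
  reset up(x - max(-1, min(1, x))) ->
    (let rec r = -2 fby (r - 1) in r) in x
\end{verbatim}
The property is $\Box(x\le1)$. The guard is zero on $[-1,1]$ and fires at $x=1$. Started from $0$ instead, the program would pass $x=1$ without firing. The two runs agree near that point, so no test on derivatives can separate them.

\subsection{A Bouncing Ball with Air Drag}
A ball has height $y$ and velocity $v=(v_1,v_2)$, with $\dot y=v_2$ and $\dot v=-(0,10)-|v|\,v$. It starts at $y=1$, $v=(1,0)$, and the guard $\mathsf{up}(-y)$ replaces $v_2$ by $-0.8\,v_2$. The property is $\Box(0\le y\le 21/20)$. The vector field is locally Lipschitz, but it is not twice differentiable at $v=0$.

\section{Hybrid Stream Semantics}
Let $g_j=u_j\circ\gamma_{x_0}$ on $[0,T_{x_0})$. The semantics of~\cite{dane} has two kinds of step.
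\begin{itemize}
\item \emph{Finite step.} The family $(g_j)$ has a first zero-crossing $t_r$, the least index that crosses at $t_r$ is $j$, and $R_j(\gamma_{x_0}(t_r),w_0)=(x_1,w_1)$. The program emits the segment $\gamma_{x_0}|_{[0,t_r]}$ and the reset value $x_1$. Its residual $e'$ is $e$ with $(x_1,w_1)$ in place of $(x_0,w_0)$.
\item \emph{Infinite step.} There is no zero-crossing and $T_{x_0}=\infty$. The segment is $\gamma_{x_0}|_{[0,\infty)}$, and the residual is the inert term $[\infty]$, which has every type.
\end{itemize}
A program can fail to step in two ways. It \emph{escapes} if there is no zero-crossing and $T_{x_0}<\infty$, and we then call $\gamma_{x_0}|_{[0,T_{x_0})}$ its segment. It is \emph{stuck} if there are zero-crossings but no first one, or if the selected reset is undefined.

\subsection{Predicate Semantics}
\begin{definition}
A program $e$ \emph{satisfies} $\Box\phi$ if no program reached from $e$ by zero or more finite steps is stuck, and $\phi$ holds throughout the segment of each of them.
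\end{definition}
Reset values are covered, because each one starts a segment. As in~\cite{dane}, nothing is asserted beyond an accumulation of resets.

To say when an annotation is preserved, we extend the flow to states. Given $s=(x,A,w)$, put $g_j=u_j\circ\gamma_x$ and $s(t)=(\gamma_x(t),A(t),w)$ for $0\le t<T_x$, where
\[
j\in A(t)\iff g_j\text{ is armed at }t,\text{ or both }j\in A\text{ and }g_j\le0\text{ on }[0,t].
\]
Directly from this definition, $s(t)$ is a state, $s(0)=s$, and $s(t+h)=(s(t))(h)$. The guards that \emph{fire at $s$} are
\[
\Fire(s)=\{j\in A\mid x\notin\{u_j\le0\}^+\}.
\]
If $s$ is fresh, then $j\in\Fire(s(t))$ exactly when $g_j$ fires at $t$. In particular, no guard fires at a fresh state.

\begin{definition}\label{def:ind}
An annotation $I$ is \emph{inductive} for $e$ if the following hold.
\begin{description}
\item[(I1)] $\iota(x_0,w_0)\in I$.
\item[(I2)] If $s=(x,A,w)\in I$, $0\le t<T_x$, and $\Fire(s(r))=\emptyset$ for all $r\in[0,t)$, then $s(t)\in I$.
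\item[(I3)] If $s=(x,A,w)\in I$ and $j=\min\Fire(s)$, then $R_j(x,w)$ is defined and $\iota(R_j(x,w))\in I$.
\end{description}
\end{definition}

\section{The Hybrid Type System}
Condition (I2) quantifies over whole trajectories. The typing rule in Fig.~\ref{fig:rule} replaces it by two conditions on single states. It uses the set of guards that are armed immediately after $s=(x,A,w)$:
\[
\Next(s)=\{j\mid x\in\{u_j<0\}^+\}\ \cup\ \{j\in A\mid x\in\{u_j=0\}^+\}.
\]
Premise (T2) says that execution stays in $I$ for a moment unless a guard fires. Premise (T3) says that a state approached from within $I$ belongs to $I$. Premise (T4) constrains a reset only at the states where it is selected.

\begin{figure}[t]
\[
\dfrac{\begin{array}{ll}
\text{(T1)}&\iota(x_0,w_0)\in I\\
\text{(T2)}&s\in I\ \land\ \Fire(s)=\emptyset\ \Longrightarrow\ x\in(I_{\Next(s),w})^+\\
\text{(T3)}&x\in(I_{A,w})^-\ \Longrightarrow\ s\in I\\
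\text{(T4)}&s\in I\ \land\ j=\min\Fire(s)\ \Longrightarrow\ \iota(R_j(x,w))\in I\\
\text{(T5)}&s\in I\ \Longrightarrow\ \phi(x)
\end{array}}{\vdash_I e:\Box\phi}\ \ \text{(T-DER)}
\]
\caption{The typing rule. The premises range over all $j\in[n]$ and all triples $s=(x,A,w)\in\Omega\times2^{[n]}\times W$. The conclusion of (T4) includes that $R_j(x,w)$ is defined.}
\label{fig:rule}
\end{figure}

We first compare this with the rule (T-DER-FIN) of~\cite{dane}, which we read as its soundness proof uses it. On that reading, the auxiliary invariant holds at the start of a segment, and a guard is active if it is negative, or zero with negative derivative.

Call $(\psi,E)$, with $\psi\subseteq\Omega$ and $E\subseteq[n]$, a \emph{certificate} if two conditions hold: $\psi$ is preserved along every piece of a solution on which $u_j\le0$ for all $j\in E$, and $\psi\land\bigwedge_{j\in E}u_j\le0$ implies $\phi$. The certificate \emph{covers} $v$ if $v\in\psi$ and $v\in\{u_j<0\}^+$ for all $j\in E$.

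\begin{proposition}\label{prop:old}
Let $e$ be a Lipschitz program, $\mathcal C$ a finite set of certificates, and $K\subseteq W$. Call $(v,w)$ \emph{good} if a member of $\mathcal C$ covers $v$ and $w\in K$. Suppose that $(x_0,w_0)$ is good, and that $R_j(x,w)$ is defined and good whenever $\phi(x)$, $u_j(x)=0$ and $w\in K$. Then $\vdash_I e:\Box\phi$ for
\[
I\ \equiv\ w\in K\ \land\bigvee_{(\psi,E)\in\mathcal C}\Big(x\in\psi\ \land\bigwedge_{j\in E}\big(j\in A\lor x\in\{u_j<0\}^+\big)\Big).
\]
\end{proposition}
A derivation by (T-DER-FIN) supplies these data. The sets $\psi$ are its differential invariants, the sets $E$ are the sets of guards active at initial and reset values, and $K$ consists of the well-typed residual resets. The first example of Section~\ref{sec:examples} shows that (T-DER) accepts strictly more. The proposition is proved in Appendix~\ref{app:safety}.

\subsection{Type Safety}
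In Lemmas~\ref{lem:contact} and~\ref{lem:progress}, $\Omega$ is open and semialgebraic, and $f$ is semialgebraic and locally Lipschitz. Claims of computability refer to data with rational coefficients. Put $d_C(y)=\min(1,\dist(y,C))$, with $d_\emptyset=1$.

The first lemma takes the place of the bound on the number of Lie derivatives in the polynomial theory. For type checking, it is essential that one computable exponent serves all initial points.

\begin{lemma}[Uniform order of contact]\label{lem:contact}
Let $C\subseteq\Omega$ be semialgebraic and closed in $\Omega$. There is a computable integer $k\ge1$ such that for every $x\in\Omega$, either $\gamma_x(t)\in C$ for small $t$, or $d_C(\gamma_x(t))/t^k\to\infty$.
\end{lemma}

\begin{lemma}[Computing progress sets]\label{lem:progress}
For every semialgebraic $S\subseteq\Omega$, the sets $S^+$ and $S^-$ are semialgebraic and computable. Moreover $(\Omega\setminus S)^\pm=\Omega\setminus S^\pm$.
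\end{lemma}
Both are proved in Appendix~\ref{app:contact}. The solution is replaced by a polynomial in a fractional power of $t$ that satisfies the ODE to high order. The coefficients of this polynomial can be quantified in real arithmetic.

\begin{lemma}[Exactness of the flow premises]\label{lem:flow}
For a Lipschitz program and any annotation, \textup{(I2)} holds if and only if \textup{(T2)} and \textup{(T3)} hold.
\end{lemma}

\begin{theorem}[Exact type safety]\label{thm:main}
Let $e$ be a Lipschitz program, $I$ an annotation and $\phi$ a predicate on $\Omega$.
\begin{enumerate}
\item \emph{Exactness.} $\vdash_I e:\Box\phi$ if and only if $I$ is inductive and $\phi$ holds on $I$.
\item \emph{Preservation.} If $\vdash_I e:\Box\phi$, then $\phi$ holds throughout the segment of $e$. If $e$ takes a finite step to $e'$, then the reset value satisfies $\phi$ and $\vdash_I e':\Box\phi$.
\item \emph{Progress.} If $\vdash_I e:\Box\phi$, then $e$ is not stuck. Suppose also that $X=\bigcup_{A,w}I_{A,w}$ satisfies $\overline X\subseteq\Omega$, and that $\langle x,f(x)\rangle\le c(1+|x|^2)$ on $X$ for some constant $c$. Then $e$ takes a step.
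\item \emph{Completeness.} $e$ satisfies $\Box\phi$ if and only if $\vdash_J e:\Box\phi$ for some annotation $J$, not necessarily semialgebraic.
\end{enumerate}
\end{theorem}
Item 2 is the conclusion of~\cite[Lemma~3]{dane}, now for a more permissive rule. Item 1 says that the rule rejects no inductive annotation that implies $\phi$. Lemma~\ref{lem:flow} and the theorem are proved in Appendix~\ref{app:safety}.

\subsection{Type Checking}
\begin{theorem}\label{thm:check}
Consider the problem of deciding whether $\vdash_I e:\Box\phi$.
\begin{enumerate}
\item It is decidable for effective inputs in which $e$ is a Lipschitz program. If the formula for $I$ has real parameters, the parameter values for which the judgment holds form a computable semialgebraic set.
\item It is in \textup{PSPACE} for piecewise polynomial inputs.
\item It is \textup{coNP}-complete for piecewise affine inputs.
\end{enumerate}
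\end{theorem}
The dimension and the number of guards are part of the input. The proof is in Appendix~\ref{app:check}.

Definition~\ref{def:ind} makes sense whenever forward solutions exist and are unique, so one can ask whether the Lipschitz condition is needed. Appendix~\ref{app:holder} shows that it cannot be relaxed on the H\"older scale.

\begin{theorem}\label{thm:holder}
Fix $\alpha\in(0,1)$. Consider effective inputs with continuous guards and identity resets, whose vector field is locally $\alpha$-H\"older on $\R^m$ and has unique forward solutions defined for all $t\ge0$. There is a computable family of such inputs within which those with an inductive annotation are not recursively enumerable. Hence no effective proof system derives exactly the inductive annotations for this class.
\end{theorem}

\section{Verifying the Examples}
\subsection{A Guard That Starts at Rest}
Take $I\equiv 1\in A\lor(x,c)=(0,0)$. From the origin, $x$ immediately becomes negative. An armed guard that does not fire stays armed for a moment. This gives (T2). For (T3), the slice $I_{\{1\}}=\{x\le0\}$ is closed, and $(I_\emptyset)^-$ is empty because $\dot c=1$. The other premises are immediate.

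\subsection{A Sensor with a Dead Zone}
The reset is $R_1(x,w)=(w,w-1)$, with $w_0=-2$. Take $I\equiv 1\in A\land w\le-2$. Every nonempty slice is the closed set $\{x\le1\}$, which gives (T3) and (T5). Premise (T2) holds as in the previous example. The guard is negative at all values $x\le-2$, which gives (T1) and (T4). With initial value $0$, premise (T1) fails, as it should.

\subsection{A Bouncing Ball with Air Drag}
The energy $H=20y+|v|^2$ satisfies $\dot H=-2|v|^3\le0$. Let $I$ be the conjunction of $H\le21$ with
\[
y>0\ \lor\ (y=0\land v_2<0\land 1\in A)\ \lor\ (y=0\land v_2>0\land 1\notin A).
\]
Premises (T1) and (T5) are clear. The guard fires exactly in the second disjunct, and the reset maps that disjunct to the third without raising $H$. This gives (T4). From the other two disjuncts, $y>0$ immediately afterwards, which gives (T2).

For (T3), no solution stays in the third disjunct for an interval, so only $A=\{1\}$ matters. The conditions $H\le21$ and $y\ge0$ pass to the limit. A solution that reaches $y=0$ from within $y\ge0$ cannot have $v_2>0$ there. It cannot have $v_2=0$ either, since then $\ddot y=-10$. So it arrives in the second disjunct.

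\section{Related Work}
\paragraph{Hybrid Semantics and Types: }
The language, the definition of zero-crossings and the step relation are due to Dane et al.~\cite{dane}, who extend the discrete system of Chen et al.~\cite{chen}. Benveniste et al.~\cite{bbcp} model zero-crossings in non-standard time. Keeping the obligations of a refinement type system inside a decidable theory is the approach of liquid types~\cite{liquid}. Theorem~\ref{thm:check} shows that zero-crossings fit this approach without losing any semialgebraic inductive invariant.

\paragraph{Complete Invariance Rules: }
Liu, Zhan and Zhao~\cite{lzz} proved that invariance of semialgebraic sets under polynomial ODEs is decidable. Platzer and Tan~\cite{pt} axiomatized it in differential dynamic logic and extended completeness to Noetherian functions, which are analytic. Ghorbal and Sogokon~\cite{gs} and, recently, Panja and Platzer~\cite{pp} give procedures for polynomial ODEs based on exit sets. Our premises (T2) and (T3), and their justification by real induction, follow this line of work. We add the treatment of armed guards and the computation of progress sets without smoothness. For a closed set and no guards, Nagumo's tangency condition already characterizes invariance under a Lipschitz field (see~\cite{redheffer}). It does not compute progress sets, which we need to know when a guard fires.

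\paragraph{Contact and Complexity: }
Bounds on mode switching for piecewise analytic fields go back to Sussmann~\cite{sussmann}; see also Shen~\cite{shen}. Le Gal, Matusinski and Sanz~\cite{lms} study the alternative in Lemma~\ref{lem:contact}, for a single solution, under the name regular separation. For polynomial fields, Gabrielov~\cite{gabrielov} and Binyamini~\cite{binyamini} give singly exponential bounds on the order of contact. Our proof of Lemma~\ref{lem:contact} borrows induction on dimension from the theory of such multiplicity estimates, and its last step is the distance argument behind the Bony--Brezis theorem~\cite{redheffer}.

The procedures of~\cite{lzz,pt,gs,pp} differentiate until a chain of ideals stabilizes. The bound quoted in~\cite{gs} for the length of this chain is doubly exponential~\cite{ny}. Simmons and Platzer~\cite{sp} obtain singly exponential invariance checking for a class of algebraic sets. Our PSPACE bound combines Binyamini's estimate with Renegar's algorithm~\cite{renegar}. Finding the active piece of a piecewise linear field by a lexicographic test on derivatives is a known technique~\cite{cps}.

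\section{Discussion}
For Lipschitz programs, one bit per guard makes refinement typing exact, and on effective inputs the rule can be checked mechanically. A failed check then means that the annotation is not inductive or does not imply the specification.

The user still supplies the annotation or a template for it, and some safe programs have no semialgebraic annotation. Indeed, the existence of one is recursively enumerable by Theorem~\ref{thm:check}. Safety is not, because a periodic reset can simulate a two-counter machine.

Like~\cite{dane}, we work with exact real numbers. We have not implemented the procedures, and we give no complexity bound for general Lipschitz programs. Whether PSPACE is optimal for piecewise polynomial inputs is left open.

\appendix
\section{Proofs of Lemmas~\ref{lem:contact} and~\ref{lem:progress}}\label{app:contact}
The constants in $O(\cdot)$, and the range meant by ``small $t$'', may depend on the point $x$. The integers $k$, $q$ and $a$ below do not. We write $L$ for a Lipschitz constant of $f$ near $x$.

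\subsection{Approximate Solutions}
\begin{lemma}\label{lem:approx}
For every $k\ge1$ there is a computable integer $q\ge1$ with the following property. For every $x\in\Omega$ there is a polynomial map $p:\R\to\R^m$ of degree at most $qk$ such that $P(t)=p(t^{1/q})$ satisfies
\begin{equation}\label{eq:approx}
P(0)=x,\qquad P'(t)-f(P(t))=O(t^{k-1}).
\end{equation}
Every such $P$ satisfies $P(t)-\gamma_x(t)=O(t^k)$.
\end{lemma}
\begin{proof}
Integrating~\eqref{eq:approx} gives $|P(t)-\gamma_x(t)|\le L\int_0^t|P-\gamma_x|+O(t^k)$. The last claim follows by Gr\"onwall's inequality.

Fix quantifier-free descriptions of the graphs of the components $f_i$, and let $D$ bound the degrees of the polynomials $F(y,z)$ that occur in them. For each $y\in\Omega$, the value $f_i(y)$ is a root of some $F(y,\cdot)$ that is not identically zero. Otherwise all signs in the description would be constant for $z$ near $f_i(y)$, and the graph would contain a vertical segment.

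We show by induction on $k$ that $q=(D!)^{k-1}$ works, using truncated Picard iteration. For $k=1$, take $P=x$. Now let $P(t)=p(t^{1/q})$ satisfy~\eqref{eq:approx}. Semialgebraic subsets of the line are finite unions of points and intervals, so for each $i$ a single $F$ serves all $y=p(\sigma)$ for small $\sigma$. Thus the bounded semialgebraic function $f_i(p(\sigma))$ is a root of the nonzero polynomial $F(p(\sigma),z)$. By (S2), $f(P(t))$ is a convergent power series in $t^{1/\tilde q}$, where $\tilde q=q\,D!$.

Let $H(t)$ be the sum of its terms with exponent less than $k$, and put $\tilde P(t)=x+\int_0^tH$. This is a polynomial in $t^{1/\tilde q}$ of degree at most $\tilde q(k+1)$. We have
\[
\tilde P'-P'=\big(H-f(P)\big)+\big(f(P)-P'\big)=O(t^{k-1}),
\]
so $\tilde P-P=O(t^k)$. By the Lipschitz condition,
\[
\tilde P'-f(\tilde P)=\big(H-f(P)\big)+\big(f(P)-f(\tilde P)\big)=O(t^k),
\]
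which completes the induction.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contact}}
For any $k$, Lemma~\ref{lem:approx} gives $d_C(\gamma_x(t))=d_C(P(t))+O(t^k)$, and $d_C\circ P$ is semialgebraic. By (S2), either $d_C(\gamma_x(t))=O(t^k)$ or $d_C(\gamma_x(t))/t^k\to\infty$. It therefore suffices to find $k$ such that, for all $x\in\Omega$,
\begin{equation}\label{eq:goal}
d_C(\gamma_x(t))=O(t^k)\ \Longrightarrow\ \gamma_x(t)\in C\text{ for small }t.
\end{equation}
We use induction on $\dim C$. For $C=\emptyset$, take $k=1$.

\paragraph{Splitting $C$.}
Let $M$ be as in (S3). For $y\in M$, let $\theta(y)$ be the distance from the vector $f(y)$ to the tangent space $T_yM$. This function is continuous and semialgebraic. Put
\[
M_1=\{y\in M\mid\theta(y)>0\},\qquad M_0=M\setminus\overline{M_1},\qquad B=C\setminus(M_0\cup M_1).
\]
The sets $M_0$ and $M_1$ are open in $C$, and $f$ is tangent to $M_0$ at all of its points. The set $B$ is closed in $\Omega$ and lies in $(C\setminus M)\cup(\overline{M_1}\setminus M_1)$. So $\dim B<\dim C$, and the induction hypothesis gives an exponent $k_B$ for $B$.

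\paragraph{Choosing $k$.}
Let $\delta(y)=\min\{d_B(y),\,d_{\R^m\setminus\Omega}(y),\,1/(1+|y|)\}$, which is positive on $M_1$. Since $M_1\cup B$ is closed in $\Omega$, the set $K_\varepsilon=\{y\in M_1\mid\delta(y)\ge\varepsilon\}$ is compact for every $\varepsilon>0$. Hence $\mu(\varepsilon)=\min(\{1\}\cup\theta(K_\varepsilon))$ is positive. It is also nondecreasing and semialgebraic. By (S2), there are $c>0$ and an integer $a\ge1$ with $\mu(\varepsilon)\ge c\,\varepsilon^a$ on $(0,1]$. This gives the \L{}ojasiewicz inequality
\begin{equation}\label{eq:loj}
\theta(y)\ge c\,\delta(y)^a\qquad\text{for all }y\in M_1 .
\end{equation}
Set $k=a\,k_B+2$.

All the sets above are first-order definable from $\Omega$, $f$ and $C$. For fixed $a$, the existence of $c>0$ satisfying~\eqref{eq:loj} is a first-order sentence. So $a$ can be found by search, and $k$ is computable.

To prove~\eqref{eq:goal}, write $\gamma=\gamma_x$ and assume $d_C(\gamma(t))=O(t^k)$. Then $x\in C$. If $\gamma(t)\in B$ for small $t$, we are done. Otherwise, by the choice of $k_B$,
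\begin{equation}\label{eq:far}
d_B(\gamma(t))\ge2t^{k_B}\qquad\text{for small }t.
\end{equation}

\paragraph{Excluding the transverse part.}
Take $P$ from Lemma~\ref{lem:approx} for this $k$. Since $x\in C$ and $C$ is closed in $\Omega$, the point $P(t)$ has a nearest point $Q(t)\in C$ for small $t$. By (S1) we choose $Q$ semialgebraic. Then $Q-P=O(t^k)$, so $Q'-P'=O(t^{k-1})$ by (S2). It follows that
\[
Q-\gamma=O(t^k),\qquad Q'-f(Q)=O(t^{k-1}).
\]
By~\eqref{eq:far}, and because $Q(t)\to x\in\Omega$, we have $\delta(Q(t))\ge t^{k_B}$ for small $t$. In particular $Q(t)\notin B$. As $Q$ is semialgebraic, either $Q(t)\in M_0$ for small $t$, or $Q(t)\in M_1$ for small $t$.

In the second case $Q'(t)\in T_{Q(t)}M$, and~\eqref{eq:loj} gives
\[
c\,t^{ak_B}\le\theta(Q(t))\le|f(Q(t))-Q'(t)|=O(t^{ak_B+1}),
\]
which is impossible. So $Q(t)\in M_0$ for small $t$.

\paragraph{The tangent part.}
The set $Y=M_0\cup B$ is closed in $\Omega$ and contains $Q(t)$, hence also $x$. The continuous function $h(t)=\dist(\gamma(t),Y)$ satisfies $h(0)=0$ and $h=O(t^k)$.

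Fix a small $t$, and let $y\in Y$ be nearest to $\gamma(t)$. By~\eqref{eq:far}, $y\notin B$, so $y\in M_0$. Hence there is a $C^1$ curve $\zeta$ in $M_0$ with $\zeta(0)=y$ and $\zeta'(0)=f(y)$. As $r\to0^+$,
\begin{align*}
h(t+r)\le|\gamma(t+r)-\zeta(r)|&\le h(t)+r\,|f(\gamma(t))-f(y)|+o(r)\\
&\le(1+Lr)\,h(t)+o(r).
\end{align*}
So the upper right Dini derivative of $e^{-Lt}h(t)$ is at most zero on some interval $(0,\varepsilon)$, and this continuous function is nonincreasing there. Since $h(0)=0$, we get $h=0$ on that interval. Thus $\gamma(t)\in Y\subseteq C$ for small $t$.\qed

\subsection{Proof of Lemma~\ref{lem:progress}}
Let $C$ be semialgebraic and closed in $\Omega$. Take $k$ from Lemma~\ref{lem:contact}, and then $q$ from Lemma~\ref{lem:approx}. By these lemmas, $x\in C^+$ if and only if some $P$ as in Lemma~\ref{lem:approx} satisfies $d_C(P(t))=O(t^k)$. Substitute $t=\sigma^q$. The condition then says that there are a polynomial map $p$ of degree at most $qk$ with $p(0)=x$, and numbers $K,\varepsilon>0$, such that for all $\sigma\in(0,\varepsilon)$,
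\[
p(\sigma)\in\Omega,\quad
|p'(\sigma)-q\sigma^{q-1}f(p(\sigma))|\le K\sigma^{qk-1},\quad
d_C(p(\sigma))\le K\sigma^{qk}.
\]
Quantifying over the finitely many coefficients of $p$ gives a first-order formula for $C^+$.

Any semialgebraic $S\subseteq\Omega$ is a Boolean combination of sets $C_i=\Omega\cap\{h_i\ge0\}$, with $h_i$ polynomial. By Lemma~\ref{lem:contact}, the truth value of $\gamma_x(t)\in C_i$ is constant for small $t$. So $S^+$ is the same Boolean combination of the sets $C_i^+$. This proves the claims for $S^+$, and replacing $f$ by $-f$ proves them for $S^-$.\qed

\section{Proof of Type Safety}\label{app:safety}
Let $s=(x,A,w)$ be a state and $g_j=u_j\circ\gamma_x$. By Lemma~\ref{lem:progress}, each $g_j$ has constant sign just after every instant, and constant sign just before it. We draw two consequences.

\paragraph{(O1) For small $t$, $A(t)=\Next(s)$ and $\Fire(s(t))=\emptyset$.}
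Let every $g_j$ have constant sign on $(0,\varepsilon)$, and let $t$ lie in this interval. If the sign is negative, $j$ lies in both $A(t)$ and $\Next(s)$. If it is positive, $j$ lies in neither. If it is zero, then $g_j=0$ on $[0,\varepsilon)$, and $j$ lies in each of the two sets exactly when $j\in A$. So a guard in $A(t)$ is nonpositive on $(0,\varepsilon)$, and it does not fire at $s(t)$.

\paragraph{(O2) If $0<t<T_x$, then $A(r)=A(t)$ for all $r<t$ close to $t$.}
Let every $g_j$ have constant sign on $[t-\varepsilon,t)$, with $0<\varepsilon<t$, and let $r\in[t-\varepsilon,t]$. If the sign is negative, $g_j$ is armed at $r$. If it is positive, then $j\notin A(r)$. For $r=t$, this holds because $g_j(t)\ge0$ and $g_j$ is positive just before $t$. If the sign is zero, then $g_j=0$ on $[t-\varepsilon,t]$. Restarting the flow at $s(t-\varepsilon)$ shows that $j\in A(r)$ exactly when $j\in A(t-\varepsilon)$.

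\subsection{Proof of Lemma~\ref{lem:flow}}
Assume (T2) and (T3). Let $s$ and $t$ be as in (I2), suppose that $s(t)\notin I$, and put $\tau=\inf\{r\in[0,t]\mid s(r)\notin I\}$. Then $s(\tau)\in I$. For $\tau=0$ this is the hypothesis, and for $\tau>0$ it follows from (O2) and (T3). Hence $\tau<t$, so no guard fires at $s(\tau)$. Now (T2) and (O1), applied to $s(\tau)$, give $s(\tau+r)\in I$ for small $r$. This contradicts the definition of $\tau$.

Conversely, assume (I2). Let $s\in I$ with $\Fire(s)=\emptyset$. By (O1), no guard fires on some interval $[0,\varepsilon)$. So $s(t)=(\gamma_x(t),\Next(s),w)\in I$ for small $t$, which is (T2).

For (T3), let $x\in(I_{A,w})^-$. Choose $\varepsilon>0$ with $(\gamma_x(-r),A,w)\in I$ for all $r\in(0,\varepsilon]$, and follow the flow from $\hat s=(\gamma_x(-\varepsilon),A,w)$. All these triples are states. So on $[0,\varepsilon)$, and by continuity on $[0,\varepsilon]$, the guards in $A$ are nonpositive and the others are nonnegative. Hence the armed set is $A$ throughout $[0,\varepsilon]$, and no guard fires on $[0,\varepsilon)$. By (I2), $(x,A,w)=\hat s(\varepsilon)\in I$.\qed

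\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Exactness.}
Premises (T1) and (T4) are (I1) and (I3), and (T5) says that $\phi$ holds on $I$. Lemma~\ref{lem:flow} covers the remaining premises.

\paragraph{Preservation and progress.}
Assume $\vdash_I e:\Box\phi$, and let $s=\iota(x_0,w_0)\in I$.

Suppose that a guard fires at some $s(t)$, and let $t_r$ be the infimum of these times. By (O1) applied to $s(t_r)$, nothing fires just after $t_r$, so the infimum is attained. By Lemma~\ref{lem:fire}, $t_r$ is the first zero-crossing and $j=\min\Fire(s(t_r))$ is the selected guard. By (I2), $s(t)\in I$ on $[0,t_r]$, so $\phi$ holds on the segment. By (I3), the reset yields some $(x_1,w_1)$ with $\iota(x_1,w_1)\in I$. Thus $e$ takes a finite step, $\phi(x_1)$ holds, and $e'$ satisfies (T1). The other premises do not mention the initial values, so $\vdash_I e':\Box\phi$.

Suppose instead that no guard ever fires. By Lemma~\ref{lem:fire} there is no zero-crossing, so $e$ is not stuck. By (I2), $s(t)\in I$ for all $t<T_{x_0}$, so $\phi$ holds on the segment. Under the additional hypotheses of item 3, $\gamma_{x_0}$ stays in $X$ and
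\[
1+|\gamma_{x_0}(t)|^2\le(1+|x_0|^2)\exp(2ct).
\]
If $T_{x_0}$ were finite, the solution would stay in a compact subset of $\overline X\subseteq\Omega$, contradicting its maximality. So $e$ takes an infinite step.

\paragraph{Completeness.}
If $\vdash_J e:\Box\phi$, then items 2 and 3 and induction on the number of steps show that $e$ satisfies $\Box\phi$.

Conversely, let $e$ satisfy $\Box\phi$. Let $s_i$ be the fresh state that starts the $i$-th segment of its run. Let $J$ consist of all states $s_i(t)$ with $t$ in the time domain of that segment. Then (I1) holds, and $\phi$ holds on $J$. By Lemma~\ref{lem:fire}, each segment ends at its first firing time if it has one, and otherwise covers the whole forward solution. Together with $(s_i(t))(h)=s_i(t+h)$, this gives (I2). It also shows that a state of $J$ at which a guard fires ends some segment $i$. Its reset is defined and gives $s_{i+1}\in J$, so (I3) holds. By item 1, $\vdash_J e:\Box\phi$.\qed

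\subsection{Proof of Proposition~\ref{prop:old}}
We apply Theorem~\ref{thm:main}(1). Let $s=(x,A,w)\in I$ satisfy the disjunct for $(\psi,E)$. Then $u_j(x)\le0$ for all $j\in E$, so $\phi(x)$ holds. The fresh state of a good pair lies in $I$, which gives (I1). A guard that fires at $s$ vanishes at $x$, so the hypothesis on the resets gives (I3).

For (I2), suppose that $t>0$ and that nothing fires on $[0,t)$. Let $j\in E$. Then $j\in A(r_0)$ for $r_0=0$ or for all small $r_0$. If $g_j$ were positive somewhere in $(r_0,t]$, guard $j$ would fire at $\inf\{r>r_0\mid g_j(r)>0\}$, which is less than $t$. Hence $g_j\le0$ on $[0,t]$, and $j\in A(t)$. This holds for all $j\in E$, so $\psi$ is preserved and $s(t)$ satisfies the same disjunct.\qed

\section{Proof of Theorem~\ref{thm:check}}\label{app:check}
\subsection{Decidability}
Adjoin $w$ and the parameters of $I$ to the ODE as coordinates with derivative zero. The extended field is semialgebraic and locally Lipschitz. For each of the finitely many sets $A$, Lemma~\ref{lem:progress} computes formulas, in $x$, $w$ and the parameters, for $x\in(I_{A,w})^\pm$. It also computes formulas for the conditions that define $\Fire$ and $\Next$. The conjunction of the premises is therefore a first-order formula in the parameters, and (S1) gives item 1.

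\subsection{Reduction to Sign Vectors}
Now let the input be piecewise polynomial, of size $\ell$. We use two published results.
\begin{description}
\item[(B)] \cite{binyamini} Take a polynomial vector field of degree at most $\delta$ on $\mathbb C^m$, and a point at which it does not vanish. Along the trajectory through that point, a polynomial of degree at most $d$ either vanishes identically or vanishes to order at most $2^{m+1}(d+(m-1)\delta)^m$.
\item[(R)] \cite{renegar}, in the form of \cite[Theorem~1]{kp}. Take $b$ integer polynomials in $v$ variables, written densely, with degrees at most $d$ and coefficients of at most $\Lambda$ bits. They realize $(bd)^{O(v)}$ sign vectors on $\R^v$. These vectors can be enumerated, entry by entry, in work space $(\log\Lambda)(v\log(bd))^{O(1)}$.
\end{description}

\paragraph{Branches.}
The \emph{test} of a gate $\max(a,b)$ is $a-b$, and the test of ``if $a>0$'' is $a$. A \emph{branch} $\beta$ of a circuit selects one alternative at each such gate. It turns all gates and tests into polynomials. It is \emph{valid} at a point if every selection agrees with the sign of its test polynomial there, where either selection agrees with a tie at a $\max$ gate. By induction along the circuit, every point has a valid branch, and a valid branch computes the true values at that point.

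Let $G$ be the circuit that computes $f$, the guards and the atoms of $I$ at $(x,w)$. For a branch $\beta$ of $G$, let $f_\beta$ be the resulting polynomial field, and let $\eta$ be its solution through $x$. Call $\beta$ \emph{right-valid} at $(x,w)$ if it is valid at $(\eta(t),w)$ for small $t$. In that case $\eta$ solves $\dot x=f(x)$ for small $t$, so it agrees there with $\gamma_x$ by uniqueness.

A right-valid branch always exists. By Lemma~\ref{lem:progress}, all true tests have constant sign along $\gamma_x$ for small $t$. So a single branch $\beta$ is valid there, and $\gamma_x$ solves $\dot x=f_\beta(x)$. \emph{Left-valid} branches are defined with $-t$ in place of $t$, and they have the same properties.

\paragraph{Derivatives.}
Let $\mathcal L$ be the Lie derivative along $f_\beta$, with $w$ held constant. Let $h$ be a test or output polynomial of $\beta$. Since $\eta$ is analytic, the sign of $h$ along $\eta$ for small $t$ is the sign of the first nonzero number among $\mathcal L^ih(x,w)$, $i\ge0$, and is zero if there is none. For negative times, use $(-1)^i\mathcal L^ih(x,w)$.

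Only indices $i\le N$ are needed, where $N$ is as follows. All degrees in $G$ are at most $D=2^\ell$, so by (B) we may take $N=2^{m+1}(mD)^m$. (If $f_\beta(x)=0$, then $\eta$ is constant and $i=0$ suffices.) In the affine case we may take $N=m$. This follows from the Cayley--Hamilton theorem, since $\mathcal L$ acts linearly on the $(m+1)$-dimensional space of affine functions of $x$.

\paragraph{Sign vectors.}
Let $G^*$ be a circuit of polynomial size that computes the atoms of $\phi$ at $x$, and that computes the guards and the atoms of $I$ at $(x,w)$, at $(x_0,w_0)$ and at every $R_j(x,w)$. Given a branch $\beta_0$ of $G^*$ and branches $\beta_+,\beta_-$ of $G$, let $\mathcal H$ list
\begin{itemize}
\item the test and output polynomials of $\beta_0$, and
\item for each of $\beta_+$ and $\beta_-$, the Lie derivatives of orders $0,\dots,N$ of its test and output polynomials, taken along its own field.
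\end{itemize}
The sign vector of $\mathcal H$ at $(x,w)$ determines whether $\beta_0$ is valid, $\beta_+$ is right-valid and $\beta_-$ is left-valid. When they are, this vector and $A$ determine the truth value of every premise at $(x,A,w)$.

So the judgment fails exactly when, for some $A,\beta_0,\beta_+,\beta_-$, some realizable sign vector of $\mathcal H$ passes the three validity checks and falsifies a premise.

\subsection{Piecewise Polynomial Inputs}
Enumerate all choices of $A,\beta_0,\beta_+,\beta_-$. For each one, the length of $\mathcal H$, its degrees, its numbers of monomials and its coefficient lengths are at most $2^{\mathrm{poly}(\ell)}$. We store each polynomial or matrix as an integer object with one positive common denominator.

Any bit of $\mathcal H$ can be computed in polynomial space. To see this, note that sums and products of dense polynomials or matrices take space polylogarithmic in their size, which here is polynomial in $\ell$. A composition of such operations of polynomial depth still takes polynomial space, if intermediate bits are recomputed on demand. The polynomials of a branch arise in this way from the circuit.

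For the derivatives, form the matrix of $\mathcal L$ on polynomials in $(x,w)$ of degree at most $(N+1)D$, discarding terms of higher degree. This does not affect $\mathcal L^ih$ for $i\le N$, because $\mathcal L$ raises degrees by less than $D$. Repeated squaring gives the $i$-th power of the matrix with $O(\log N)$ products, which is polynomial in $\ell$.

By (R), the realizable sign vectors of $\mathcal H$ can now be enumerated in polynomial space. Finding the first nonzero sign in a list of derivatives takes a counter of $O(\log N)$ bits, and evaluating the premises then takes polynomial space. This proves item 2.

\subsection{Piecewise Affine Inputs}
Here $\mathcal H$ consists of polynomially many affine functions, and it can be computed in polynomial time. Indeed, a coefficient of a gate is a sum, over at most exponentially many paths in the circuit, of products of polynomially many constants. It therefore has polynomial bit length, and so do the first $m$ Lie derivatives.

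To refute the judgment, guess $A$, the three branches and a sign vector, and check realizability by linear programming. So the problem is in coNP. For hardness, take $f=0$, no guards and $I\equiv\mathsf{true}$, and let $\phi$ be a Boolean formula in the atoms $x_i>0$. The judgment holds exactly when this formula is a tautology. This proves item 3.\qed

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}
By the negative solution of Hilbert's tenth problem~\cite{mat}, the integer polynomials $p(\omega_1,\dots,\omega_n)$, $n\ge1$, that have no root in $\{2,3,\dots\}^n$ are not recursively enumerable. From $p$ we compute a program and an annotation that is inductive exactly when $p$ has no such root.

\paragraph{The program.}
Fix an integer $\nu\ge2$ with $1-1/\nu\ge\alpha$. The variables are $z_0,\dots,z_n\in\mathbb C=\R^2$ and $\omega_1,\dots,\omega_n\in\R$, and $\omega_0$ denotes the constant $1$. The ODE is
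\[
\dot z_j=(-\nu+i\omega_j)\,|z_j|^{-1/\nu}z_j,\qquad\dot\omega_j=0,
\]
where the first right-hand side is $0$ at $z_j=0$. This field is semialgebraic and locally H\"older with exponent $1-1/\nu$. Forward solutions are unique, because each equation is smooth away from $z_j=0$ and $|z_j|$ never increases. The solution from $z_j(0)=r^\nu e^{i\theta_j}$, with $r>0$, is
\[
z_j(t)=(r-t)^\nu e^{i(\theta_j+\omega_j\sigma)},\qquad\sigma=\log\frac r{r-t},\qquad0\le t<r,
\]
and $z_j(t)=0$ for $t\ge r$. The guards are
\[
u_j=\big|z_j-|z_j|\big|^2-\omega_j^2\,\big|z_0-|z_0|\big|^2\qquad(j\in[n]).
\]
All resets are the identity, and the initial value is the origin $z=0$, $\omega=0$. Let $\phi\equiv\mathsf{true}$, and let $I$ consist of all states whose continuous part is the origin or lies in
\[
Z=\{\,|z_0|=\dots=|z_n|>0,\ \ \omega_1,\dots,\omega_n\ge2,\ \ p(\omega)=0\,\}.
\]

Conditions (I1) and (I3) hold trivially, and the origin is an equilibrium. A solution that starts in $Z$ with $|z_0|=r^\nu$ stays in $Z$ for $t<r$. At $t=r$ it is neither in $Z$ nor at the origin. So $I$ is inductive if and only if, from every state over $Z$, some guard fires before time $r$. Along such a solution, $u_j=(r-t)^{2\nu}U_j(\sigma)$, where $\sigma$ increases through $[0,\infty)$ and
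\[
U_j(\sigma)=\big|e^{i(\theta_j+\omega_j\sigma)}-1\big|^2-\omega_j^2\,\big|e^{i(\theta_0+\sigma)}-1\big|^2 .
\]

\paragraph{If $p$ has a root $\omega\in\{2,3,\dots\}^n$.}
Start from this $\omega$ with all $z_j=1$. For a positive integer $\omega_j$ we have $|e^{i\omega_j\sigma}-1|\le\omega_j|e^{i\sigma}-1|$. So no guard is ever positive, none fires, and $I$ is not inductive.

\paragraph{If $p$ has no such root.}
At any state over $Z$, some $\omega_j$ is not an integer. Let $\sigma_l=2\pi l-\theta_0$ for large integers $l$. Then
\[
U_j(\sigma_l+\pi)\le4-4\omega_j^2<0,\qquad U_j(\sigma_l)=\big|e^{i(\theta_j+\omega_j\sigma_l)}-1\big|^2 .
\]
The last expression cannot vanish for two consecutive values of $l$, since $\omega_j$ is not an integer. So guard $j$ is negative at some time and positive at a later time, both before $r$. As in the proof of Lemma~\ref{lem:fire}, it fires in between. Hence $I$ is inductive.\qed

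\end{document}
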